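# Attainable equilibria and effective friction laws in topology design for elastic hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what topology optimization can achieve for a linearly elastic body in bilateral contact with slip-weakening friction, in two and three dimensions and without a smallness condition. First, we characterize the boundary displacements that one structure can approximately take under finitely many loads. They are attainable exactly when their work matrix is the sum of a linear compliance matrix and a matrix in an explicit polyhedral cone, and they are then attained by stable equilibria. Only the static and kinetic friction bounds enter this criterion. For one load the attainable set is a half-space, so every objective on the loaded boundary reduces to a single design problem with Tresca friction. Second, we characterize all effective friction laws, local or nonlocal, that perforations of vanishing volume can produce. They are exactly the functionals that inherit an explicit family of inequalities from the given friction potential.

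## 1. Introduction

When the friction bound decreases with slip, the contact potential is neither smooth nor convex, and equilibrium is described by a hemivariational inequality [11]. Design under friction has mostly been studied through sensitivities, as in [17, 7, 5] for the Tresca law. Tan, Feng and Zhu [18] extended this approach to slip-weakening friction. They differentiated the energy with respect to the shape and proposed phase field algorithms for general objectives. Such methods improve a given design. They do not tell which responses can be reached, or what the infimum of the objective is.

Much is known about these questions in the absence of friction. Compliance minimization is relaxed by laminates [1]. Milton and Cherkaev [14] and Camar-Eddine and Seppecher [6] found the closures of elasticity tensors and of elasticity functionals when arbitrarily stiff material is allowed. For one material and void, the average strains compatible with a given average stress form a half-space [19, 13]. The effective tensors were partly determined in [12], and a complete description was recently given by Bogdan [4].

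For friction, Ballard and Iurlano [3] computed an effective coefficient in a planar problem. The design of interfaces with prescribed friction laws has been pursued within asperity models [2, 9], and one obstruction in that setting is proved in [16]. We know of no characterization of the attainable responses, or of the attainable friction laws, for an elastic continuum, even with Tresca friction.

This paper gives both. Let $\mu_0\ge\mu_\infty>0$ be the static and kinetic friction bounds. Theorem 1 shows that displacements $y_1,\dots,y_K$ are attainable under loads $g_1,\dots,g_K$ if and only if
$$\Big(\int g_k\cdot y_l\Big)_{k,l}=M+S,\qquad \mu_\infty|S_{kl}|\le\mu_0S_{ll},$$
where $M$ belongs to a set of linear elastic compliance matrices. In particular, a design that slips never minimizes compliance. Moreover, essentially arbitrary multivalued responses can be prescribed on a load interval whose endpoints have ratio $\mu_0/\mu_\infty$, and on no longer interval. Theorem 2 concerns energy minimizers. It describes the closure of the friction law under perforation, both by a formula and by inequalities.

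The constructions use a linear tool: removing an arbitrarily small volume can add any compact nonnegative operator to the boundary compliance. This is the counterpart of the softening of periodic composites by thin walls [12], performed one mode at a time as in [4]. We prove it in the form we need, in operator norm and with true holes. The nonlinear arguments rest on concentrating the slip of each equilibrium on its own small set, and on a separation argument. The latter is modelled on Hernandez's duality theorem (see [15]) and on fractional polymorphisms in valued constraint satisfaction [8].

Section 2 sets up the model and Section 3 proves the linear tool. Sections 4 and 5 contain the two characterizations. Examples follow in Section 6 and conclusions in Section 7. The Appendix analyses the thin joint used in Section 3.

## 2. Modelling topology design with slip-weakening friction

Let $d\in\{2,3\}$ and $m=d-1$. The hold-all $D\subset\mathbb R^d$ is a bounded Lipschitz domain with connected boundary. Let $\Gamma_D,\Gamma_N,\Gamma_C$ be nonempty, disjoint, relatively open parts of $\partial D$, with $\Gamma_C$ of class $C^2$. A measurable orthonormal frame identifies tangent vectors on $\Gamma_C$ with $\mathbb R^m$. The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite. There is no body force.

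The friction bound $\mu\in C^1([0,\infty))$ is nonincreasing, with $\mu_0=\mu(0)$ and $\mu_\infty=\lim_{t\to\infty}\mu(t)>0$. Set
$$j(z)=\int_0^{|z|}\mu(t)\,dt,\qquad \hat J(z)=\int_{\Gamma_C}j(z).$$
This includes the Tresca law and the law $\mu(t)=(a-b)e^{-\alpha t}+b$, $b>0$, used in [18]. The Clarke gradient $\partial j(z)$ is the closed ball of radius $\mu_0$ if $z=0$, and $\mu(|z|)z/|z|$ otherwise.

**Definition 2.1.** A *design* is a connected Lipschitz domain $\Omega\subset D$ with $\Gamma_D\cup\Gamma_N\cup\Gamma_C\subset\partial\Omega$. It is *framed* if $D\setminus\Omega$ is a compact subset of $D$. For a fixed $\mathcal C>0$, the admissible class $\mathcal A$ consists of the designs with $|\Omega|<\mathcal C$.

By Korn's inequality,
$$V(\Omega)=\{v\in H^1(\Omega;\mathbb R^d): v=0\text{ on }\Gamma_D,\ v_\nu=0\text{ on }\Gamma_C\}$$
is a Hilbert space with inner product $a_\Omega(u,v)=\int_\Omega\mathbb C\varepsilon(u):\varepsilon(v)$. Put
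$$H_N=L^2(\Gamma_N;\mathbb R^d),\qquad H_C=L^2(\Gamma_C;\mathbb R^m),\qquad H=H_N\times H_C,$$
with inner products $\langle\cdot,\cdot\rangle$. For a load $g\in H_N$, the state problem is to find $u\in V(\Omega)$ such that
$$a_\Omega(u,v)+\int_{\Gamma_C}j^0(u_\tau;v_\tau)\ge\langle g,v\rangle\qquad\forall v\in V(\Omega).\tag{2.1}$$
Equivalently, $a_\Omega(u,v)+\langle\xi,v_\tau\rangle=\langle g,v\rangle$ for all $v$, with some $\xi\in\partial j(u_\tau)$ a.e. Solutions need not be unique. Every local minimizer of
$$\tfrac12a_\Omega(u,u)+\hat J(u_\tau)-\langle g,u\rangle\tag{2.2}$$
solves (2.1). We call such a solution *stable*.

The trace map $\gamma:V(\Omega)\to H$, $\gamma v=(v|_{\Gamma_N},v_\tau)$, is compact. Its range is dense, since it contains all compactly supported Lipschitz data. The *compliance operator* $R_\Omega=\gamma\gamma^*$ is compact and nonnegative, and
$$\langle h,R_\Omega h\rangle=\max_{v\in V(\Omega)}\{2\langle h,\gamma v\rangle-a_\Omega(v,v)\}.\tag{2.3}$$
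A solution of (2.1) satisfies
$$\gamma u=R_\Omega(g,-\xi),\qquad\xi\in\partial j(u_\tau).\tag{2.4}$$

We use two standard Hilbert space facts. First, a bounded operator $L$ with values in $H$ factors as $L=(LL^*)^{1/2}U$, where $U$ is a partial isometry onto the closure of the range of $L$. Hence
$$L\text{ and }(LL^*)^{1/2}\text{ map centred closed balls of equal radius onto the same set.}\tag{2.5}$$
Second, $\|R^{1/2}-\tilde R^{1/2}\|\le\|R-\tilde R\|^{1/2}$ for nonnegative operators.

**Lemma 2.1.** *If $\Omega\subset\Omega'$ are designs, then $R_{\Omega'}\le R_\Omega$. Every member of $\mathcal A$ is contained in a framed member of $\mathcal A$.*

*Proof.* Restriction to $\Omega$ preserves $\gamma v$ and does not increase the energy, so (2.3) gives the first claim. For the second, remove from $D$ finitely many disjoint closed cubes that fill nearly all of $D\setminus\overline\Omega$. ∎

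## 3. Compliance operators of perforated bodies

The basic element is a thin joint which allows one prescribed displacement jump and resists all others. The following lemma is proved in the Appendix.

**Lemma 3.1.** *Let $P\subset\mathbb R^m$ be a bounded Lipschitz domain, let $\omega\Subset P$ be open, and let $\Psi:\omega\to\mathbb R^d$ be Lipschitz and not identically zero. For small $\delta$ there is a set $\Pi_\delta\subset P\times(0,\delta)$ with the following properties. It consists of the plate $P\times\{|s-\delta/2|<\delta^5\}$ and finitely many oblique prisms with disjoint closures, which connect the plate to $\omega\times\{0\}$ and to $\omega\times\{\delta\}$. Moreover:*

*(a) There are $w_\delta\in H^1(\Pi_\delta;\mathbb R^d)$, equal to $0$ on the lower ends and to $\Psi$ on the upper ends, with $\|\varepsilon(w_\delta)\|_{L^2}\to0$.*

*(b) Suppose that $\|\varepsilon(u_\delta)\|_{L^2(\Pi_\delta)}$ stays bounded along a sequence $\delta\to0$. Suppose also that $u_\delta$ agrees on the lower and upper ends with functions $v_\delta^-$ and $v_\delta^+$, where $v_\delta^\pm\to v^\pm$ in $L^2(\omega)$. Then $v^+-v^-=\theta\Psi$ for a constant $\theta\in\mathbb R$.*

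Let $\Omega$ be framed. Choose a Lipschitz polyhedron $B\Subset D$ with connected boundary such that $D\setminus B\subset\Omega$. It can be taken with $D\setminus B$ in any neighbourhood of $\partial D$, by approximating $D$ from inside with a smooth domain and triangulating its boundary finely. The shell $\Omega^-=D\setminus\overline B$ and the core $\Omega^+=\Omega\cap B$ are connected Lipschitz domains.

For fields that are $H^1$ on several pieces, $a$ denotes the sum of the elastic forms of the pieces, and $[u]$ denotes the inner trace minus the outer trace on $\partial B$. Let $W\in C^\infty(\mathbb R^d;\mathbb R^d)$, and suppose that $W|_{\partial B}$ is not a rigid motion. The space
$$V_W=V(\Omega)+\mathbb R\,1_{\Omega^+}W$$
contains no nonzero field of zero strain, so $a$ is coercive on it. Define $R_W$ by (2.3), with $V_W$ in place of $V(\Omega)$.

Let $\mathcal R(\Omega)$ be the set of norm limits of $R_{\Omega_n}$, where the $\Omega_n\subset\Omega$ are framed and $|\Omega\setminus\Omega_n|\to0$. This set is closed.

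**Lemma 3.2.** $R_W\in\mathcal R(\Omega)$.

*Proof.* We put a joint on each face of $\partial B$ and synchronize the joints by small links.

*Step 1: links.* Triangulate $\partial B$, and let $x_i$ be the barycentres of the $(d-2)$-dimensional sides. For small $r>0$, set
$$Y_i=B\cap\{r<|x-x_i|<2r\},\qquad\Omega_r^+=\Omega^+\setminus\bigcup_i\{|x-x_i|\le3r\}.$$
Near $x_i$ the set $B$ is a wedge, so these are connected Lipschitz domains.

For a face $\Sigma$, let $P_\Sigma=\{y\in\Sigma:\operatorname{dist}(y,\partial\Sigma)>r/4\}$. Among the points of $\Sigma$ at distance greater than $r/2$ from $\partial\Sigma$, let $\omega_{\Sigma,i}$ consist of those with $r<|y-x_i|<2r$. Let $\omega_\Sigma^0$ consist of those with $|y-x_i|>3r$ for all $i$. On the union $\omega_\Sigma$ of these sets define
$$\Psi=W\ \text{ on }\omega_\Sigma^0,\qquad\Psi=\lambda e\ \text{ on }\omega_{\Sigma,i},$$
where $e$ is a fixed unit vector and $\lambda$ is chosen below.

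Let $X_r$ be the space of $H^1$ fields on $\Omega^-\cup\Omega_r^+\cup\bigcup_iY_i$ that satisfy the conditions on $\Gamma_D$ and $\Gamma_C$, and for which $[u]=\theta_\Sigma\Psi$ on each $\omega_\Sigma$, with constants $\theta_\Sigma$.

Suppose that $\Sigma$ and $\Sigma'$ share the side containing $x_i$. Korn's inequality gives, for every constant vector $c$,
$$|c|\le C_r\big(\|\varepsilon(v)\|_{L^2(Y_i)}+\|v\|_{L^2(\omega_{\Sigma,i})}+\|v-c\|_{L^2(\omega_{\Sigma',i})}\big).$$
For $u\in X_r$, take $v=u-\theta_\Sigma\lambda e$ and $c=(\theta_{\Sigma'}-\theta_\Sigma)\lambda e$. The last two terms are then norms of the outer trace of $u$, which is controlled by the energy in $\Omega^-$. We can therefore fix $\lambda=\lambda(r)$ so large that
$$|\theta_\Sigma-\theta_{\Sigma'}|\le r\,a(u,u)^{1/2}\qquad\forall u\in X_r.\tag{3.1}$$
Since $\partial B$ is connected, we may assume this for all pairs of faces.

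*Step 2: designs.* By a partition of unity, choose a smooth vector field $Z$, supported in a small neighbourhood of $\partial B$, that points strictly into $B$ and equals the inner unit normal near each $\overline{P_\Sigma}$. For small $\delta$, the diffeomorphism $F_\delta=\mathrm{id}+\delta Z$ maps $\overline B$ into $B$. It opens a gap $P_\Sigma\times(0,\delta)$ over each face.

Let $\Omega_\delta$ consist of $\Omega^-$, the pieces $F_\delta(\Omega_r^+)$ and $F_\delta(Y_i)$, and the joints of Lemma 3.1 placed in these gaps, ends included. Each prism ends in the interior of a flat boundary portion. Thus $\Omega_\delta\subset\Omega$ is a framed design, and $|\Omega\setminus\Omega_\delta|\le Cr^d+C_r\delta$.

*Step 3: compactness.* Let $r\to0$, and let $u_r\in X_r$ have bounded energy. Korn's inequality on $B\cap\{3r<|x-x_i|<4r\}$ and scaling let us extend $u_r|_{\Omega_r^+}$ to $\Omega^+$, with a bound on the strain that is uniform in $r$. Call the extended field $\tilde u_r$.

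Suppose that $\tilde u_r$ is bounded in $H^1(\Omega^-\cup\Omega^+)$. Since $W\not\equiv0$ on $\partial B$, one $\theta_\Sigma$ is bounded. By (3.1), all $\theta_\Sigma$ have a common limit along a subsequence. So every weak limit $u$ lies in $V_W$, and $a(u,u)\le\liminf a(u_r,u_r)$.

The sequence is indeed bounded. Otherwise we divide it by its norm. The strains then tend to zero, so a subsequence converges strongly by Korn's second inequality. Its limit is a nonzero element of $V_W$ with zero strain, which is impossible.

This also shows that, for small $r$, a field in $X_r$ with zero strain vanishes on $\Omega^-\cup\Omega_r^+$. By (3.1) all its $\theta_\Sigma$ vanish, so it vanishes on the links too.

Now fix such an $r$, let $\delta\to0$, and let $u_\delta\in V(\Omega_\delta)$ have bounded energy. Pull back the inner pieces by $F_\delta$. This changes the strain by $O(\delta)$ times the $H^1$ norm. If the resulting fields are bounded in $H^1$, their traces are precompact in $L^2$, and Lemma 3.1(b) puts every weak limit in $X_r$. The energy is again lower semicontinuous. Boundedness follows by the same normalization argument.

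*Step 4: comparison of operators.* The function
$$\rho(\phi)=\sup_{\|h\|\le1}\{2\langle h,\phi\rangle-\langle h,R_Wh\rangle\}$$
is Lipschitz on $H$, with $0\le\rho(\phi)\le2\|\phi\|$. For each of our spaces $X$, with compliance operator $R_X$,
$$\sigma(X):=\sup_{\|h\|\le1}\langle h,(R_X-R_W)h\rangle=\sup_{u\in X}\{\rho(\gamma u)-a(u,u)\}.$$
Near-maximizers have bounded energy, by Korn's inequality on $\Omega^-$. Step 3 therefore gives
$$\limsup_{\delta\to0}\sigma(V(\Omega_\delta))\le\sigma(X_r),\qquad\limsup_{r\to0}\sigma(X_r)\le\sigma(V_W)=0.\tag{3.2}$$

For the opposite bound, define $w^\delta\in V(\Omega_\delta)$ to be $0$ on $\Omega^-$, $W\circ F_\delta^{-1}$ on the core, $\lambda e$ on the links, and the field of Lemma 3.1(a) in each joint. Then
$$\|\varepsilon(w^\delta)-1_{\Omega^+}\varepsilon(W)\|_{L^2(\Omega_\delta)}\le Cr^{d/2}+o(1)\qquad(\delta\to0).$$
For $u=v+\theta1_{\Omega^+}W\in V_W$ we have $|\theta|\le Ca(u,u)^{1/2}$. The field $v+\theta w^\delta$ has the same trace on $\partial D$ as $u$, and its energy is at most $(1+Cr^{d/2}+o(1))^2a(u,u)$. By (2.3),
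$$R_{\Omega_\delta}\ge(1+Cr^{d/2}+o(1))^{-2}R_W.$$
Together with (3.2), this proves the lemma. ∎

**Proposition 3.1.** *If $\Omega$ is framed and $T\ge0$ is a compact self-adjoint operator on $H$, then $R_\Omega+T\in\mathcal R(\Omega)$.*

*Proof.* It suffices to treat $T=\psi\otimes\psi$ for $\psi$ in a dense set. Indeed, that case can be applied again to the approximating designs, and $\mathcal R(\Omega)$ is closed.

Take $\psi=\gamma v$, where $v\in V(\Omega)$ is smooth inside $\Omega$. Such $\psi$ are dense, by harmonic extension. Choose $B$ so that $a(1_{\Omega^-}v,1_{\Omega^-}v)\le\epsilon^2$. Let $\mathcal W$ be the set of fields in $V(\Omega)+\{1_{\Omega^+}W:W\text{ smooth}\}$ that are $a$-orthogonal to $V(\Omega)$. Subtracting from $1_{\Omega^-}v$ its projection onto $V(\Omega)$ gives $w_0\in\mathcal W$ with
$$a(w_0,w_0)\le\epsilon^2,\qquad\|\gamma w_0-\psi\|\le C\epsilon,$$
where $C$ is independent of $B$.

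An element of $\mathcal W$ has zero energy exactly when its jump is a rigid motion. Hence $\mathcal W$ contains an infinite $a$-orthonormal sequence $w_i$. Its strains tend weakly to zero, so $w_i\rightharpoonup0$ in $H^1(\Omega^-)$ and $\gamma w_i\to0$. For $w=w_0+w_i$ and large $i$, Lemma 3.2 and orthogonality give
$$R_\Omega+\frac{\gamma w\otimes\gamma w}{a(w,w)}\in\mathcal R(\Omega).$$
Let $i\to\infty$ and then $\epsilon\to0$. ∎

## 4. Relaxation of the design problem

### 4.1. Several loads

Fix loads $g_1,\dots,g_K\in H_N$ such that
$$g_k\ne0\ \text{ for all }k,\qquad\text{and, if }\mu_0=\mu_\infty,\quad g_k\ne\pm g_l\ \text{ for }k\ne l.\tag{4.1}$$
Repeated loads are thus allowed whenever the friction really weakens.

For a design $\Omega$ and tractions $\xi=(\xi_1,\dots,\xi_K)\in H_C^K$, define the linear compliance matrix
$$M(\Omega,\xi)_{kl}=\langle(g_k,-\xi_k),R_\Omega(g_l,-\xi_l)\rangle.$$
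Below, $G\succeq0$ means that $G$ is symmetric and positive semidefinite. Set
$$\mathcal K=\overline{\{M(\Omega,\xi)+G:\ \Omega\in\mathcal A,\ |\xi_k|\le\mu_0\text{ a.e.},\ G\succeq0\}},$$
$$\mathcal S=\{S\in\mathbb R^{K\times K}:\ \mu_\infty|S_{kl}|\le\mu_0S_{ll}\ \text{ for all }k,l\}.$$
Call $S\in\mathcal S$ *strict* if its diagonal is positive and the inequalities are strict for $k\ne l$.

For a compact operator $R\ge0$ and a load $g$, define
$$I_{R,g}(x)=\tfrac12\|x\|^2+\hat J\big((R^{1/2}x)_C\big)-\langle g,(R^{1/2}x)_N\rangle,\qquad x\in H.$$
The next lemma is a version of the Kohn–Sternberg argument [10].

**Lemma 4.1.** *Suppose that $R_{\Omega_n}\to R$ in norm, and that $I_{R,g}(\bar x+x)\ge I_{R,g}(\bar x)+c\|x\|^2$ for small $x$, with $c>0$. Then, for large $n$, problem (2.1) on $\Omega_n$ has a stable solution $u_n$, and $\gamma u_n\to R^{1/2}\bar x$.*

*Proof.* The functionals $I_n=I_{R_{\Omega_n},g}$ are weakly lower semicontinuous and converge to $I_{R,g}$ uniformly on bounded sets. Their minimizers $x_n$ in a small closed ball about $\bar x$ converge to $\bar x$, so they are eventually interior.

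Write $\gamma=R_{\Omega_n}^{1/2}U_n$, where $U_nU_n^*=I$. The energy (2.2) of any $u$ is at least $I_n(U_nu)$, with equality at $u_n=U_n^*x_n$. Hence $u_n$ is a local minimizer, and $\gamma u_n=R_{\Omega_n}^{1/2}x_n\to R^{1/2}\bar x$. ∎

**Lemma 4.2.** *There are $\eta_1,\dots,\eta_K\in H_N$ such that $(\langle g_k,\eta_l\rangle)=G^0+S^0$, with $G^0$ symmetric positive definite and $S^0$ strict.*

*Proof.* Order the loads by increasing norm. By (4.1) and the Cauchy–Schwarz inequality, there is $\kappa\in(0,1)$ such that
$$\mu_\infty|\langle g_k,g_l\rangle|<(1-\kappa)\mu_0\|g_l\|^2\qquad(k<l).$$
For $t>1$, take $\eta_l=t^lg_l$ and
$$G^0_{ll}=\kappa t^l\|g_l\|^2,\qquad G^0_{kl}=t^{\min(k,l)}\langle g_k,g_l\rangle\quad(k\ne l).$$
As $t\to\infty$, the matrix $(t^{-(k+l)/2}G^0_{kl})$ tends to a positive diagonal matrix. So $G^0$ is positive definite for large $t$.

The remainder satisfies $S^0_{ll}=(1-\kappa)t^l\|g_l\|^2$. It also satisfies $S^0_{kl}=0$ for $k>l$, and $|S^0_{kl}|\le t^l|\langle g_k,g_l\rangle|$ for $k<l$. It is therefore strict. ∎

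**Theorem 1.** *Assume (4.1). For $y_1,\dots,y_K\in H_N$, the following are equivalent.*

*(i) There are designs $\Omega_n\in\mathcal A$ and solutions $u_{k,n}$ of (2.1) on $\Omega_n$ with load $g_k$ such that $u_{k,n}\to y_k$ in $H_N$ for every $k$.*

*(ii) The same holds with framed designs and stable solutions.*

*(iii) The work matrix $N=(\langle g_k,y_l\rangle)_{k,l}$ belongs to $\mathcal K+\mathcal S$.*

We call such a family $(y_k)$ *attainable*.

*Proof.* Clearly (ii) implies (i).

Assume (i). Let $z_{k,n}$ be the slips and $\xi_{k,n}$ the friction tractions. By (2.4),
$$\langle g_k,u_{l,n}\rangle=M(\Omega_n,\xi_n)_{kl}+S^n_{kl},\qquad S^n_{kl}=\langle\xi_{k,n},z_{l,n}\rangle.$$
We have $|S^n_{kl}|\le\mu_0\|z_{l,n}\|_{L^1}$ and $S^n_{ll}\ge\mu_\infty\|z_{l,n}\|_{L^1}$, so $S^n\in\mathcal S$. Both summands have nonnegative diagonals that control their other entries. They are therefore bounded, and a convergent subsequence gives (iii).

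It remains to show that (iii) implies (ii).

*Step 1: strict data.* The families satisfying (ii) form a closed set. We may thus replace $y_l$ by $y_l+t\eta_l$, with $t>0$ and $\eta_l$ from Lemma 4.2. The definite matrix $tG^0$ absorbs the error in approximating an element of $\mathcal K$, and the error in slightly shrinking the tractions. Using also Lemma 2.1, we obtain
$$N=M(\Omega,\bar\xi)+\bar G+S,$$
where $\Omega\in\mathcal A$ is framed, $\|\bar\xi_k\|_\infty<\mu_0$, $\bar G$ is positive definite and $S$ is strict.

*Step 2: concentrated slip.* Let $s$ be large, and let $e\in\mathbb R^m$ be a unit vector. Choose disjoint measurable sets $Z_l\subset\Gamma_C$ with
$$|Z_l|=\frac{S_{ll}}{s\mu(s)}.$$
Define
$$z_l=s\,e\,1_{Z_l},\qquad\xi_k=\mu(s)\frac{S_{kl}}{S_{ll}}\,e\ \text{ on }Z_l,\qquad\xi_k=\bar\xi_k\ \text{ elsewhere}.$$
Then $\langle\xi_k,z_l\rangle=S_{kl}$, and $\xi_k=\nabla j(z_k)$ on $Z_k$. Since $\mu(s)\to\mu_\infty$ and $S$ is strict, there is $\kappa>0$ such that, for all large $s$,
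$$|\xi_k|\le\mu_0-\kappa\quad\text{outside }Z_k.\tag{4.2}$$

Put $h_k=(g_k,-\xi_k)$, $\phi_k=(y_k,z_k)$ and $\psi_k=\phi_k-R_\Omega h_k$. The matrix
$$G=(\langle h_k,\psi_l\rangle)=\bar G+M(\Omega,\bar\xi)-M(\Omega,\xi)$$
is symmetric. It tends to $\bar G$ as $s\to\infty$, because $\xi_k\to\bar\xi_k$ in $L^2$. For large $s$, we can therefore define
$$T=\sum_{k,l}(G^{-1})_{kl}\,\psi_k\otimes\psi_l\ge0,\qquad R=R_\Omega+T.$$
By construction, $Rh_k=\phi_k$ for every $k$.

*Step 3: stability.* Let $\bar x=R^{1/2}h_k$. For $x\in H$, write $\zeta=(R^{1/2}x)_C$. Expanding the square gives
$$I_{R,g_k}(\bar x+x)-I_{R,g_k}(\bar x)=\tfrac12\|x\|^2+\int_{\Gamma_C}\big[j(z_k+\zeta)-j(z_k)-\xi_k\cdot\zeta\big].\tag{4.3}$$

The integrand is always at least $-2\mu_0|\zeta|$. Outside $Z_k$ it is nonnegative for small $|\zeta|$, by (4.2). On $Z_k$, the function $j$ is $C^2$ near $se$, and its Hessian at $se$ is at least $\mu'(s)I$. With $\beta_s=|\mu'(s)|+s^{-2}$, the integrand is therefore at least
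$$-\beta_s1_{Z_k}|\zeta|^2-C_s|\zeta|^3.\tag{4.4}$$

We have $R=LL^*$, where $L(v,\theta)=\gamma v+\sum_l\theta_l\psi_l$ acts on $V(\Omega)\times\mathbb R^K$ with squared norm $a_\Omega(v,v)+\theta\cdot G\theta$. By (2.5) and the definition of $\psi_l$,
$$\zeta=\tilde v_\tau+\sum_l\theta_lz_l,\qquad\|\tilde v\|_{H^1(\Omega)}+|\theta|\le C\|x\|,$$
where $C$ is independent of $s$. Now $s^2|Z_k|\le Cs$, and $H^1$ traces belong to $L^3$ because $d\le3$. It follows that
$$\int_{Z_k}|\zeta|^2\le Cs\|x\|^2,\qquad\int_{\Gamma_C}|\zeta|^3\le C_s\|x\|^3.$$

Since $\mu'$ is integrable, $\liminf_{s\to\infty}s|\mu'(s)|=0$. We can thus fix a large $s$ with $Cs\beta_s\le\frac14$. Then (4.3) is at least $\frac14\|x\|^2-C_s\|x\|^3$, for every $k$.

*Step 4: designs.* Proposition 3.1 gives framed designs $\Omega_n\subset\Omega$ with $R_{\Omega_n}\to R$. They belong to $\mathcal A$. Lemma 4.1 gives stable solutions on these designs, for every load $g_k$, whose traces tend to $Rh_k=(y_k,z_k)$. ∎

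**Remark 4.1.** The attainable set depends on $\mu$ only through $\mu_0$ and $\mu_\infty$. If $\mathcal C>|D|$, Lemma 2.1 and the compactness of $R_D$ give
$$\mathcal K=\{M(D,\xi)+G:\ |\xi_k|\le\mu_0,\ G\succeq0\}.$$
In this case (iii) is a convex condition, and it involves only linear elasticity on the solid body $D$.

### 4.2. General objectives for one load

Let $u_\Omega^{\rm Tr}$ be the unique solution on $\Omega$ for the load $g$ and the Tresca potential $\mu_0|z|$.

**Proposition 4.1.** *For one load $g\ne0$, the attainable set is*
$$\{y\in H_N:\langle g,y\rangle\ge c_*\},\qquad c_*=\inf_{\Omega\in\mathcal A}a_\Omega(u_\Omega^{\rm Tr},u_\Omega^{\rm Tr}).$$
*Consequently, for every continuous $\mathcal J:H_N\to\mathbb R$,*
$$\inf\{\mathcal J(u|_{\Gamma_N}):\Omega\in\mathcal A,\ u\text{ solves (2.1)}\}=\inf\{\mathcal J(y):\langle g,y\rangle\ge c_*\}.$$
*The infimum is unchanged if only stable solutions are admitted.*

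*Proof.* The minimum of the Tresca energy is $-\frac12a_\Omega(u_\Omega^{\rm Tr},u_\Omega^{\rm Tr})$. By convex duality and (2.3), it also equals $-\frac12\min_{|\xi|\le\mu_0}M(\Omega,\xi)$. Thus $\mathcal K=[c_*,\infty)$ and $\mathcal S=[0,\infty)$. Apply Theorem 1. ∎

**Remark 4.2.** The designs in Theorem 1 may have further equilibria. To ensure uniqueness, one may admit only designs with $\sup|\mu'|\,\|R_\Omega^{CC}\|<1$, where $R_\Omega^{CC}$ is the contact block of $R_\Omega$. This is the energy-norm form of the smallness condition in [18]. If this subclass is nonempty, its attainable set for one load is again a half-space, with a threshold at least $c_*$.

To see this, let $\gamma u=R_\Omega h$ be the state of such a design, and let $\eta\in H_N$ satisfy $\langle g,\eta\rangle>0$. The operator
$$R=R_\Omega+\frac{(\eta,0)\otimes(\eta,0)}{\langle g,\eta\rangle}$$
has the same contact block as $R_\Omega$. By Lemma 2.1 and Proposition 3.1, it is a limit of compliance operators of designs in the subclass. The functional $I_{R,g}$ is strongly convex with minimizer $R^{1/2}h$. By Lemma 4.1, the displacement $u|_{\Gamma_N}+\eta$ is attainable.

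## 5. Effective friction laws

We now fix a framed design $\Omega$, for instance $D$. We ask how perforations of vanishing volume can change the friction term in its energy.

**Definition 5.1.** Let $\Omega_n\subset\Omega$ be designs with $|\Omega\setminus\Omega_n|\to0$, and write $a_n=a_{\Omega_n}$. A sequence $u_n\in V(\Omega_n)$ *converges macroscopically* to $u\in V(\Omega)$ if $a_n(u_n,u_n)$ is bounded, $u_n\to u$ in $H_N$, and $a_n(u_n,v)\to a_\Omega(u,v)$ for all $v\in V(\Omega)$.

A continuous $\Phi:H_C\to\mathbb R$ is an *effective friction functional* if the $\Omega_n$ can be chosen so that
$$\tfrac12a_n(u,u)+\hat J(u_\tau)\quad\Gamma\text{-converges to}\quad\tfrac12a_\Omega(u,u)+\Phi(u_\tau).$$
This means that the lower limit inequality holds along every macroscopically convergent sequence, and that every $u$ has such a sequence along which the energies converge.

Along a macroscopically convergent sequence, the corrector $e_n=u_n-u$ satisfies
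$$a_n(u_n,u_n)=a_\Omega(u,u)+a_n(e_n,e_n)+o(1).\tag{5.1}$$

For a finite-rank operator $T\ge0$ on $H_C$, put
$$\Phi_T(z)=\min_{x\in H_C}\big\{\tfrac12\|x\|^2+\hat J(z+T^{1/2}x)\big\}.$$
All these functionals are $\mu_0$-Lipschitz for the $L^1$ norm.

A *weighted contraction* consists of weights $\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q\ge0$ and a real $p\times q$ matrix $A$ such that
$$\sum_i\alpha_i(Ac)_i^2\le\sum_k\beta_kc_k^2\qquad\forall c\in\mathbb R^q.\tag{5.2}$$
The same inequality then holds for vectors $c_k$ in any Hilbert space. For $y\in(\mathbb R^m)^p$ and $z\in(\mathbb R^m)^q$, define
$$\Delta(y,z)=\sup_{w\in(\mathbb R^m)^q}\Big\{\sum_i\alpha_i\,j\big(y_i+(Aw)_i\big)-\sum_k\beta_k\,j(z_k+w_k)\Big\}.$$
This function is either Lipschitz or identically $+\infty$.

**Theorem 2.** *For a continuous $\Phi:H_C\to\mathbb R$, the following are equivalent.*

*(i) $\Phi$ is an effective friction functional.*

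*(ii) $\Phi$ is the pointwise limit of a sequence $\Phi_{T_n}$.*

*(iii) For every weighted contraction and all $y_i,z_k\in H_C$,*
$$\sum_i\alpha_i\Phi(y_i)\le\sum_k\beta_k\Phi(z_k)+\int_{\Gamma_C}\Delta(y,z).\tag{5.3}$$

*In particular, this class does not depend on $\Omega$ or $\mathbb C$. The designs in (i) can be chosen so that, for every load, global minimizers of (2.2) converge along subsequences to global minimizers for the law $\Phi$.*

*Proof.* **(i) implies (iii).** We may assume that $\Delta$ is finite. By density, we may also assume that $y_i=v_{i,\tau}$ and $z_k=u_{k,\tau}$, with $v_i,u_k\in V(\Omega)$.

Let $e_{k,n}$ be the correctors of recovery sequences for $u_k$. By (5.1),
$$\tfrac12a_n(e_{k,n},e_{k,n})+\hat J\big(z_k+(e_{k,n})_\tau\big)\to\Phi(z_k).$$
Put $f_{i,n}=\sum_kA_{ik}e_{k,n}$. Then $v_i+f_{i,n}$ converges macroscopically to $v_i$, so
$$\sum_i\alpha_i\Phi(y_i)\le\liminf_n\sum_i\alpha_i\Big[\tfrac12a_n(f_{i,n},f_{i,n})+\hat J\big(y_i+(f_{i,n})_\tau\big)\Big].$$
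Estimate the elastic terms by (5.2) and the friction terms by the definition of $\Delta$. This gives (5.3).

**(iii) implies (ii).** Taking $\alpha=0$ in (5.3) shows that $\Phi\ge0$. Fix $z_1,\dots,z_q\in H_C$ and $\epsilon>0$. We shall find $T$ such that
$$|\Phi_T(z_k)-\Phi(z_k)|\le2\epsilon\qquad(k\le q).\tag{5.4}$$
This suffices, since $H_C$ is separable, $\Phi$ is continuous and the $\Phi_T$ are equi-Lipschitz.

For a $q\times q$ matrix $G\succeq0$ and $w\in H_C^q$, set
$$Q(z,\theta)=\tfrac12\theta\cdot G\theta+\hat J\Big(z+\sum_k\theta_kw_k\Big).$$
Let $\mathbf e_k$ be the standard basis of $\mathbb R^q$. Take finitely many pairs $(y_i,\theta^i)\in H_C\times\mathbb R^q$. We claim that $G$ and $w$ can be chosen so that
$$Q(z_k,\mathbf e_k)-\Phi(z_k)<\epsilon,\qquad\Phi(y_i)-Q(y_i,\theta^i)<\epsilon\qquad\text{for all }k,i.\tag{5.5}$$

As $G$ and $w$ vary, the vectors formed by the left sides fill a convex set. Indeed, the dependence on $G$ is affine, and Lyapunov's convexity theorem lets us mix two choices of $w$ on complementary subsets of $\Gamma_C$.

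If (5.5) has no solution, separation gives weights $\alpha_i,\beta_k\ge0$ of total sum one such that, for all $G$ and $w$,
$$\sum_i\alpha_i\Phi(y_i)-\sum_k\beta_k\Phi(z_k)\ge\epsilon+\sum_i\alpha_iQ(y_i,\theta^i)-\sum_k\beta_kQ(z_k,\mathbf e_k).$$
Take $G=t\,c\otimes c$ and let $t\to\infty$. This shows that $A_{ik}=\theta^i_k$ satisfies (5.2). Next take $G=0$ and maximize over simple functions $w$. The right side becomes $\epsilon+\int\Delta(y,z)$. This is impossible if $\Delta=+\infty$, and otherwise contradicts (5.3). The claim follows.

Choose $\rho$ with $\epsilon\rho^2/2\ge\max_k\Phi(z_k)$. The first inequalities in (5.5) imply
$$\tfrac12G_{kk}+\mu_\infty\|z_k+w_k\|_{L^1}\le\Phi(z_k)+\epsilon.$$
So $Q(z_k,\cdot)$ has a Lipschitz constant on $\{|\theta|\le\rho\}$ that does not depend on the chosen pairs. Take as pairs all $(z_k,\theta)$ with $\theta$ in a sufficiently fine net of that ball. Then $Q(z_k,\theta)\ge\Phi(z_k)-2\epsilon$ on the whole ball.

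It follows that $\min_\theta\{Q(z_k,\theta)+\epsilon|\theta|^2/2\}$ is within $2\epsilon$ of $\Phi(z_k)$. By (2.5), this minimum equals $\Phi_T(z_k)$ for
$$T=\sum_{k,l}\big((G+\epsilon I)^{-1}\big)_{kl}\,w_k\otimes w_l.$$
This proves (5.4).

**(ii) implies (i).** Extend $T_n$ by zero on $H_N$. Let $t_n\in(0,1]$ be a lower bound for its positive eigenvalues.

For a design $\Omega_n\subset\Omega$, let $\iota_n:V(\Omega)\to V(\Omega_n)$ be the restriction, let $\pi_n=\iota_n^*$, and let $\gamma_n$ be the trace map on $V(\Omega_n)$. Put $L_n=\gamma_n-\gamma\pi_n$. Since $\gamma_n\iota_n=\gamma$,
$$\pi_nL_n^*=(I-\pi_n\iota_n)\gamma^*,\qquad L_nL_n^*=R_{\Omega_n}-R_\Omega-\gamma(I-\pi_n\iota_n)\gamma^*.$$
As $|\Omega\setminus\Omega_n|\to0$, the operators $\pi_n\iota_n$ tend strongly to $I$. Since $\gamma^*$ is compact, Proposition 3.1 lets us choose $\Omega_n$ with
$$|\Omega\setminus\Omega_n|+\|\pi_nL_n^*\|+\|L_nL_n^*-T_n\|\le t_n/n.\tag{5.6}$$

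Let $u_n$ have bounded energy and satisfy $\pi_nu_n\rightharpoonup u$. Put $e_n=u_n-u$. Then $\pi_ne_n\rightharpoonup0$, and (2.5) and (5.6) give
$$\gamma_ne_n=L_ne_n+o(1)=T_n^{1/2}x_n+o(1),\qquad\|x_n\|^2\le a_n(e_n,e_n).$$
The $H_N$ component tends to zero, so the convergence is macroscopic. Moreover,
$$\tfrac12a_n(e_n,e_n)+\hat J(u_{n,\tau})\ge\Phi_{T_n}(u_\tau)-o(1).$$
With (5.1), this is the lower limit inequality. We have also shown that every sequence of bounded energy has a macroscopically convergent subsequence.

For a recovery sequence, let $x_n$ attain $\Phi_{T_n}(u_\tau)$. It lies in the range of $T_n$ and satisfies $\|x_n\|^2\le2\hat J(u_\tau)$. Write $x_n=T_n^{1/2}h_n$ with $\|h_n\|^2\le C/t_n$, and set $e_n=L_n^*h_n$. By (5.6),
$$\pi_ne_n\to0,\qquad a_n(e_n,e_n)=\|x_n\|^2+o(1),\qquad\gamma_ne_n=T_n^{1/2}x_n+o(1).$$
Thus $u+e_n$ is a recovery sequence.

Finally, the $H_N$ block of $R_{\Omega_n}$ is bounded, so minimizers for a fixed load have bounded energy. Their convergence follows from compactness and $\Gamma$-convergence. ∎

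For a Lipschitz function $f:\mathbb R^m\to\mathbb R$, the local law $\int_{\Gamma_C}f(z)$ is therefore effective if and only if
$$\sum_i\alpha_if(y_i)\le\sum_k\beta_kf(z_k)+\Delta(y,z)\tag{5.7}$$
for all weighted contractions and all $y_i,z_k\in\mathbb R^m$. One direction follows by integration, and the other by testing with constants. These potentials form a convex set.

**Proposition 5.1.** *(a) The positively one-homogeneous effective friction functionals are exactly the seminorms $\Phi$ on $H_C$ with $\Phi\le\mu_\infty\|\cdot\|_{L^1}$.*

*(b) Every effective local potential $f$ is even and $\mu_0$-Lipschitz, and $0\le f\le j$. If $f^{**}$ is its convex envelope, then*
$$f\le\frac{\mu_0}{\mu_\infty}f^{**},\qquad f\le f^{**}+\int_0^\infty(\mu(t)-\mu_\infty)\,dt.$$

*Proof.* Take $p=q=1$ and $\alpha=1$. The choices $(\beta,A)=(1,-1)$, $(1,1)$ and $(0,0)$ give evenness, the Lipschitz bound and the upper bound by the original law. This applies to both (5.3) and (5.7).

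Next let $y=\sum_k\lambda_kz_k$ be a convex combination. Take $p=1$, $\alpha=1$, $A=(\lambda_k)$ and $\beta_k=c\lambda_k$, with $c\ge1$. If $j\le c\mu_\infty|\cdot|+c'$, then $\Delta\le c'$, because $j\ge\mu_\infty|\cdot|$. The choices $(c,c')=(\mu_0/\mu_\infty,0)$ and $(1,\int_0^\infty(\mu-\mu_\infty))$ complete the proof of (b).

A finite $c'$ exists for every $c>1$. If $\Phi$ is one-homogeneous, scaling removes $c'$, and letting $c\downarrow1$ shows that $\Phi$ is convex. Scaling the inequality $\Phi\le\hat J$ gives $\Phi\le\mu_\infty\|\cdot\|_{L^1}$.

Conversely, let $\Phi$ be such a seminorm, and suppose that $\Delta$ is finite. Sending one $w_k$ to infinity gives $\sum_i\alpha_i|A_{ik}|\le\beta_k$. Taking $w=-z$ gives $\Delta(y,z)\ge\mu_\infty\sum_i\alpha_i|y_i-(Az)_i|$. The triangle inequality for $\Phi$ now yields (5.3). ∎

## 6. Examples

**Example 1. Compliance and tracking.** By Proposition 4.1, the infimum of the compliance $\langle g,u\rangle$ is $c_*$. Every equilibrium of an admissible design satisfies
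$$\langle g,u\rangle=M(\Omega,\xi)+\int_{\Gamma_C}\mu(|u_\tau|)|u_\tau|\ \ge\ c_*+\mu_\infty\|u_\tau\|_{L^1}.$$
So an equilibrium that slips on a set of positive measure is never optimal. For a target $y_0\in H_N$, the infimum of the tracking error is
$$\inf\|u-y_0\|_{L^2(\Gamma_N)}=\frac{(c_*-\langle g,y_0\rangle)_+}{\|g\|}.$$

**Example 2. Prescribed multivalued responses.** Suppose that $\varrho=\mu_0/\mu_\infty>1$. For $g\ne0$, let $c_0=\inf_{\Omega\in\mathcal A}\langle(g,0),R_\Omega(g,0)\rangle$ be the least frictionless compliance. Consider loads $g_k=p_kg$ with
$$0<p_1\le\dots\le p_K\le\varrho p_1.$$
Then every family with $\langle g,y_l\rangle\ge c_0p_l$ is attainable. Indeed, $(c_0p_kp_l)\in\mathcal K$, and the remainder $p_k(\langle g,y_l\rangle-c_0p_l)$ lies in $\mathcal S$. Taking all $p_k$ equal gives structures with arbitrarily many stable equilibria under one load, with profiles arbitrarily close to prescribed ones.

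The ratio $\varrho$ is sharp. Let $p_2>\varrho p_1$ and put $x_l=\langle g,y_l\rangle$. For an attainable pair, Theorem 1 gives
$$p_2x_1=M_{21}+S_{21}\le\sqrt{p_1x_1\,p_2x_2}+\varrho p_1x_1.$$
Hence $(p_2-\varrho p_1)^2x_1\le p_1p_2x_2$, and the two responses cannot be chosen independently. For the parameters used in [18], $\varrho=2$.

**Example 3. Anisotropic and nonlocal friction.** By Proposition 5.1(a), isotropic friction produces every anisotropic Tresca law whose admissible tractions form a closed symmetric convex subset of the ball of radius $\mu_\infty$. It also produces nonlocal laws, such as $\Phi(z)=\mu_\infty\big|\int_{\Gamma_C}z\big|$.

**Example 4. The exponential law.** Let $\mu(t)=(a-b)e^{-\alpha t}+b$, with $a>b>0$ and $\alpha>0$. Consider a second law of this form, with parameters $(\tilde a,\tilde b,\tilde\alpha)$. By Proposition 5.1(b), it can be effective only if
$$\tilde b\le b,\qquad\frac{\tilde a}{\tilde b}\le\frac ab,\qquad\frac{\tilde a-\tilde b}{\tilde\alpha}\le\frac{a-b}{\alpha}.$$
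Thus perforation cannot raise the kinetic bound, the ratio of the static to the kinetic bound, or the breakdown energy.

If $\tilde\alpha\ge2\alpha$, the first two conditions are also sufficient. To see this, put $c=\alpha/\tilde\alpha\le\frac12$ and $j_c(z)=c\,j(z/c)$. The function $j_c$ is subadditive in $z$ and nondecreasing in $c$. Therefore
$$j_c(z)=\min_{\theta\in\mathbb R^m}\Big\{c\,j\Big(z+\frac\theta c\Big)+(1-c)\,j\Big(z-\frac\theta{1-c}\Big)\Big\}.$$
This function satisfies (5.7): take minimizers $\theta_k$ at $z_k$, and use $(A\theta)_i$ at $y_i$. The desired potential is $s\,j_c+s'\,b|\cdot|$, where $s=(\tilde a-\tilde b)/(a-b)$ and $s'=\tilde b/b-s$. The two conditions say that $s'\ge0$ and $s+s'\le1$. It is thus a convex combination of the effective potentials $j_c$, $b|\cdot|$ and $0$.

## 7. Conclusions

For objectives on the loaded boundary, topology optimization with slip-weakening friction reduces to linear compliance data and one polyhedral cone. With one load, only the static friction bound matters. With several loads, the kinetic bound enters as well, and no other feature of the law does. For energy minimizers, the friction laws that perforation can produce are exactly those satisfying (5.3).

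These results concern the small-strain model with unrestricted geometric complexity. The joints have very large internal displacements, so the designs establish the limits of that model and are not proposals for manufacture. Body forces, bulk objectives and perimeter penalties are not covered. Under an active volume constraint, evaluating $\mathcal K$ remains a linear multi-load compliance problem.

## Appendix. Asymptotic analysis of the joint

We prove Lemma 3.1. Write points as $(y,s)\in\mathbb R^m\times\mathbb R$. Let $u'$ denote the first $m$ components of $u$, and set $\eta=\delta^5$.

**Geometry.** The index $l$ runs over $1,2$ if $d=2$, and over $1,\dots,4$ if $d=3$. Choose open cubes $S_l\subset(0,1)^m$ whose distances from each other and from the boundary exceed $8c$, for some $c>0$. Choose a basis $t_l=(p_l,1)$, $l\le d$, of $\mathbb R^d$ with $|p_l|\le c$. Put
$$b_l(y)=(t_l\cdot\Psi(y))\,e_1\in\mathbb R^m\qquad(l\le d).$$
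If $d=3$, also put $p_4=p_1$, $t_4=t_1$ and $b_4=b_1+e_2$.

Consider each cube $Q=y_Q+\delta(0,1)^m$ of the $\delta$-grid with $\overline Q\subset\omega$. For $y\in y_Q+\delta S_l$, define the broken line
$$X(y,s)=(y,\delta/2)+(s-\delta/2)\,t^\pm,\qquad t^-=t_l,\quad t^+=t_l+\eta\,(b_l(y_Q),0).$$
Here $t^-$ is used for $0\le s\le\delta/2$, and $t^+$ for $\delta/2\le s\le\delta$. For small $\delta$, the lines move horizontally by at most $c\delta$. Outside the plate they sweep out disjoint solid prisms.

Divide $y_Q+\delta S_l$ into $n^m$ equal cubes, and keep the concentric cube of half the side in each. The set $\Pi_\delta$ is the union of the plate and the lines through the cubes kept. Each solid prism is thereby replaced by thin fibres. The integer $n=n(\delta)$ is chosen below.

Let $E_l^\delta\subset\omega$ be the union of the cubes kept for the index $l$. Whatever $n$ is,
$$1_{E_l^\delta}\overset{*}{\rightharpoonup}2^{-m}|S_l|>0\quad\text{in }L^\infty(\omega).\tag{A.1}$$

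**Proof of (a).** Choose $\chi\in C_c^\infty(P)$ with $|\nabla^2\chi|\le C\delta^{-2}$, such that $\chi=-p_l\cdot e_1$ within distance $c\delta$ of each $y_Q+\delta S_l$. On the plate, take the Kirchhoff–Love field
$$w=\eta^{-1}\big(e_1-(s-\delta/2)\nabla\chi,\ \chi\big).$$
Its only nonzero strain block is $-\eta^{-1}(s-\delta/2)\nabla^2\chi$. Its energy is thus at most $C\eta\delta^{-4}=C\delta$.

Where a prism of index $l$ meets the plate, $w=\eta^{-1}(e_1,-p_l\cdot e_1)$. There,
$$t^-\cdot w=0,\qquad t^+\cdot w=t_l\cdot\Psi(y_Q).\tag{A.2}$$
On each solid prism, define $w^0$ by affine interpolation along the lines, between this value and the required end value $0$ or $\Psi$. If $t$ is the direction of the prism, then $t\cdot\varepsilon(w^0)t$ is the derivative of $t\cdot w^0$ along a line. By (A.2), it vanishes in the lower prisms. In the upper prisms it is bounded uniformly in $\delta$, since $\Psi$ is Lipschitz.

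Let $y(x)$ be the label of the line through $x$. The constant vectors $\nabla y_1,\dots,\nabla y_m$ span $t^\perp$. Hence
$$\varepsilon(w^0)=\frac{t\cdot\varepsilon(w^0)t}{|t|^4}\,t\otimes t+\sum_{i=1}^m\operatorname{sym}(B_i\otimes\nabla y_i)$$
for some fields $B_i\in L^2$. Approximate them by smooth fields $\tilde B_i$, compactly supported in the solid prisms, with total $L^2$ error at most $\delta$. On the fibre whose central label is $y^*$, set
$$w_\delta=w^0-\sum_i\tilde B_i\,(y_i-y_i^*).$$
This leaves the end values unchanged.

The strain of $w_\delta$ has three parts. The axial part has $L^2$ norm $O(\delta^{1/2})$. The approximation error has norm $O(\delta)$. The remaining part is bounded pointwise by $C\|\nabla\tilde B\|_\infty\delta/n$, and we choose $n$ so that this is at most $\delta$. With $w_\delta=w$ on the plate, (a) follows.

**Proof of (b).** Put $U_\delta(y)=\eta\,u_\delta'(y,\delta/2)$. We first show that $U_\delta$ is close to a rigid motion of $\mathbb R^m$.

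Let $\bar u_\delta'$ be the average of $u_\delta'$ over the thickness of the plate. Its in-plane strain has $L^2(P)$ norm at most $C\eta^{-1/2}$. By Korn's inequality on $P$, it lies within $C\eta^{-1/2}$ of a rigid motion.

The map $u\mapsto u'(\cdot,\delta/2)-\bar u'$ annihilates affine fields. Korn's inequality on cubes of side $2\eta$ covering the plate over $\omega$ therefore gives
$$\|u_\delta'(\cdot,\delta/2)-\bar u_\delta'\|_{L^2(\omega)}\le C\eta^{1/2}.$$
So there are rigid motions $\vartheta_\delta$ of $\mathbb R^m$ such that
$$\|U_\delta-\vartheta_\delta\|_{L^2(\omega)}\le C\eta^{1/2}.\tag{A.3}$$

Integration along the two halves of a broken line gives, for a.e. $y\in E_l^\delta$,
$$t^+\cdot u_\delta(X(y,\delta))-t_l\cdot u_\delta(X(y,0))-b_l(y_Q)\cdot U_\delta(y)=\int_0^\delta t^\pm\cdot\varepsilon(u_\delta)\,t^\pm\,ds.$$
The right side has $L^2(E_l^\delta)$ norm $O(\delta^{1/2})$. The maps from $y$ to the horizontal positions of the two ends are injective and measure preserving, and they move points by $O(\delta)$. Approximating $v^\pm$ by continuous functions and using (A.3), we obtain
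$$\|t_l\cdot(v^+-v^-)-b_l\cdot\vartheta_\delta\|_{L^2(E_l^\delta)}\le o(1)\,(1+|\vartheta_\delta|).\tag{A.4}$$

A rigid motion $\vartheta$ with $b_l\cdot\vartheta=0$ on $\omega$ for all $l$ must vanish. If $d=3$, the indices $1$ and $4$ give $e_2\cdot\vartheta=0$ on an open set, so $\vartheta=\theta e_1$ is constant. If $d=2$, it has this form already. The indices $l\le d$ then give $\theta\Psi=0$, and so $\theta=0$.

It follows that $\vartheta_\delta$ is bounded. Otherwise, dividing (A.4) by $|\vartheta_\delta|$ and using (A.1) would produce a nonzero motion of this kind. Let $\vartheta$ be a subsequential limit. By (A.1) and (A.4),
$$t_l\cdot(v^+-v^-)=b_l\cdot\vartheta\quad\text{a.e. in }\omega,\text{ for every }l.$$
As before, $\vartheta=\theta e_1$. Since $t_1,\dots,t_d$ form a basis, $v^+-v^-=\theta\Psi$. ∎
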